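# Gaussian Graphical Models of Fractional Brownian Motion Need FVSs of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical models (GGMs) with a small feedback vertex set (FVS) admit fast exact inference, so their value depends on how many feedback nodes a good fit requires. From experiments on fractional Brownian motion (fBM), Liu and Willsky suggested that $O(\log n)$ feedback nodes suffice for $n$ variables, and asked for classes of models where this can be proved. In this paper, we show that the suggestion fails for fBM and find the true scaling. We treat two cases: 1) For fBM with Hurst parameter $H\neq1/2$, the best $k$ feedback nodes, observed or latent, remove a fraction $\Theta((k/n)^{2\min(H,1-H)})$ of the Kullback-Leibler (K-L) divergence of the best tree, uniformly in $1\le k\le n$. Removing any fixed fraction therefore takes $\Theta(n)$ feedback nodes. A vanishing divergence per node requires a linear-size FVS even if the tree may contain arbitrarily many latent nodes. 2) For stationary Gaussian fields with finite entropy rate, we compute the smallest divergence per node attainable with $o(n)$ latent feedback nodes. It is zero exactly when the absolutely continuous part of the field is a first-order autoregression along one lattice vector.

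## 1 Introduction

A feedback vertex set of a graph meets every cycle. If a GGM on $n$ nodes has an FVS of size $k$, its means and variances can be found in time $O(k^2n)$ [2]. These models thus range from trees, which the Chow-Liu algorithm [3] fits exactly, to dense models with cubic inference cost.

Liu and Willsky [1] gave learning algorithms for this family, with observed or latent feedback nodes. Their test case for latent nodes was fBM with $H=0.2$, where a few feedback nodes removed three quarters of the divergence of the Chow-Liu tree. They speculated that $k=O(\log n)$ is the right size. Their first open problem was to justify this scaling, for instance by identifying models for which it is asymptotically accurate.

In this paper, we determine the order of the improvement that $k$ feedback nodes give on fBM. It is a power of $k/n$. At $H=0.2$, an FVS of size $O(\log n)$ removes only a fraction $O((\log n/n)^{0.4})$ of the divergence. Removing three quarters requires $k=\Theta(n)$, at which point the bound $O(k^2n)$ is cubic. We then characterize the stationary fields for which a sublinear latent FVS is asymptotically accurate. When there is no singular continuous spectrum, these are also exactly the fields for which a logarithmic one is.

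Our lower bounds concern the globally best tree and parameters, given the exact covariance. They apply to every learning algorithm and use no complexity assumption.

**Related Work** The closest lower bounds we know are those of Stein [4], who showed that low-rank-plus-noise approximations of spatial covariances can be poor in K-L divergence. It is also classical that perturbations of rank $o(n)$ preserve limiting eigenvalue distributions (see [5]). Our setting differs in that the tree is optimized together with the low-rank term, and may have long edges, large degrees and unbounded coefficients. Fractional processes have also been studied through small state-space models, with constructions in [6] and lower bounds in [7]. Those models have small tree-width rather than a small FVS. The logarithmic pseudo-FVSs of [2] concern approximate inference, which we do not address. Our proofs use the conditional Chow-Liu formula of [1], the classical tetrad constraints of latent trees [8, 9], and Szegő's theory of Toeplitz determinants [10].

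## 2 Preliminaries

Let $x\sim p=\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be indexed by a set $V$ of $n$ observed nodes. All GGMs are nondegenerate with mean zero, and forests count as trees. We consider the infimum of $D_{\rm KL}(p\,\|\,q_V)$, where $q_V$ is the marginal of $q$ on $V$, over three families of GGMs $q$:

- $D_k^{\rm obs}$: the node set is $V$, and there is an FVS of size at most $k$.
- $D_k^{\rm lat}$: there are at most $k$ latent nodes, and $V$ induces a forest.
- $D_k^{\rm all}$: there are any finite number of latent nodes, and the whole graph has an FVS of size at most $k$.

The first two families are those of [1]. We write $D_0=D_0^{\rm obs}=D_0^{\rm lat}$ for the divergence of the Chow-Liu tree. All three quantities are nonincreasing in $k$, and
$$D_k^{\rm all}\le D_k^{\rm lat}\le D_k^{\rm obs}\le D_0,$$
where the middle inequality is Lemma 1(iii). We call a sequence of models *asymptotically accurate* if its divergence is $o(n)$.

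## 3 FVS Models of Fractional Brownian Motion

Let $x_0=0$, $\mathbb E(x_s-x_t)^2=|s-t|^{2H}$ and $V=\{1,\dots,n\}$. Sampling at times $t/n$ instead only rescales $x$ and changes none of the divergences. For $H=1/2$ the process is a Markov chain, so we fix $H\in(0,1)\setminus\{1/2\}$ and put
$$\theta=2\min(H,1-H)\in(0,1).$$

### 3.1 When the Non-Feedback Nodes Are Observed

**Proposition 1.** *There are positive constants $r_H,c,C,n_0$, depending only on $H$, such that $D_0=r_Hn+o(n)$ and, for all $n\ge n_0$ and $1\le k\le n$,*
$$c\Big(\frac kn\Big)^{\theta}\ \le\ 1-\frac{D_k^{\rm obs}}{D_0}\ \le\ 1-\frac{D_k^{\rm lat}}{D_0}\ \le\ C\Big(\frac kn\Big)^{\theta}.$$

To see where the exponent comes from, place feedback nodes $\ell=n/k$ steps apart. For $H<1/2$ the process tends to return toward the last feedback node, and this explains a fraction of order $\ell^{-2H}$ of the variance of a typical increment. For $H>1/2$ the trend between neighboring feedback nodes explains a fraction of order $\ell^{-(2-2H)}$.

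The main work is to show that no choice of tree and latent variables does better. We prove a counting bound that does not involve $n$: for small $\tau$, only $O((k+1)/\tau)$ nodes can have conditional variance below $1-C\tau^\theta$. The proof is in Appendix B.

Proposition 1 separates FVS size from tree-width. If each $x_t$ is regressed on its $w$ predecessors, the model has tree-width at most $w$. By the Kolmogorov-Szegő prediction formula, its limiting divergence per node tends to zero as $w\to\infty$. Constant tree-width thus achieves improvements that need $\Theta(n)$ feedback nodes.

### 3.2 When the Non-Feedback Nodes May Be Latent

In [1], latent FVSs are compared with the latent trees of [8]. Combining the two does not make a small FVS asymptotically accurate.

**Proposition 2.** *There are positive constants $c,n_0$, depending only on $H$, such that $D_k^{\rm all}\ge cn$ whenever $n\ge n_0$ and $k\le cn$.*

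Four nodes of a tree always satisfy a tetrad equation. Four consecutive samples of fBM do not, and conditioning on a few variables repairs only a few such quadruples. The proof is in Appendix C.

## 4 FVS Models of Stationary Fields

Now let $x$ be a stationary Gaussian field on $\mathbb Z^d$, observed on $V=\{1,\dots,m\}^d$, so $n=m^d$. Write its spectral measure as $\mu=S\,d\omega+\mu_s$, where $d\omega$ is the uniform probability measure on the torus and $\mu_s$ is singular. We assume a finite entropy rate, that is, $\int\log S>-\infty$. Define
$$v_*=\inf_{h\in\mathbb Z^d\setminus\{0\},\ \beta\in\mathbb R}\int|1-\beta e^{\mathrm ih\cdot\omega}|^2S,\qquad r(S)=\frac12\Big(\log v_*-\int\log S\Big).$$

**Proposition 3.**

*(a) If $k_n=o(n)$, then $\liminf D^{\rm lat}_{k_n}/n\ge r(S)$.*

*(b) For some sequence $k_n=o(n)$ we have $D^{\rm lat}_{k_n}/n\to r(S)$. If $\mu_s$ is purely atomic, every sequence with $k_n\to\infty$ and $k_n=o(n)$ works. If $\mu_s=0$, then $k_n=0$ works.*

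*(c) We have $r(S)\ge0$, with equality if and only if*
$$S(\omega)=\frac{v}{|1-\beta e^{\mathrm ih\cdot\omega}|^2}\quad\text{a.e., for some }v>0,\ |\beta|<1,\ h\ne0.\tag{1}$$

The proof is in Appendix D. To first order, a sublinear latent FVS removes the singular part of the spectrum and does nothing else.

For fields without singular continuous spectrum, this answers the question of [1]. A latent FVS of size $O(\log n)$ can be asymptotically accurate exactly when the field is a family of parallel AR(1) chains plus independent random sinusoids. The condition excludes fractional Gaussian noise with $H\neq1/2$. It also excludes the thin-membrane models $1/S=a+\sum_j(2-2\cos\omega_j)$ with $a>0$ and $d\ge2$.

## 5 Comparison with Experiments

In [1], about $1,3,5,7$ latent nodes reduced the divergence to a quarter of $D_0$ for $n=32,64,128,256$. These values lie on the line $k=2\log_2n-9$. However, the ratios $k/n$ are $0.031$, $0.047$, $0.039$ and $0.027$, so the data are also compatible with linear growth at a small slope. Proposition 1 shows that the growth is eventually linear. It also accounts for the strong effect of the first few nodes, since $(k/n)^{0.4}$ has infinite slope at zero. Our constants are not explicit, and we do not predict the four values themselves.

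## 6 Future Directions

We do not know whether the $\Omega(n)$ latent feedback nodes needed for asymptotic accuracy on fBM can be raised to $n-o(n)$. The best constants in Proposition 1 are also open, and they would measure the advantage of latent over observed nodes. For fields with singular continuous spectrum, it remains to find the slowest sequences that work in Proposition 3(b).

# Appendix

## A Lemmas for General GGMs

We describe a rooted forest by its parent map $\mathrm{pa}$. For a root $i$ we put $\mathrm{pa}(i)=0$ and read $x_{\mathrm{pa}(i)}$ as zero. For a vector $z$ jointly Gaussian with $x$, let
$$\Sigma^z=\operatorname{Cov}(x\mid z),\qquad v_i=\operatorname{Var}(x_i\mid x_{\mathrm{pa}(i)},z).$$
If $\beta_i$ is the coefficient of $x_{\mathrm{pa}(i)}$ in this regression and $y_i=x_i-\beta_ix_{\mathrm{pa}(i)}$, then $v_i=\operatorname{Var}(y_i\mid z)$. When $\Sigma^z\succ0$, define
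$$\Lambda(z,\mathrm{pa})=\tfrac12\Big(\sum_{i\in V}\log v_i-\log\det\Sigma^z\Big).$$
Parts (i) and (ii) of the next lemma restate the projections of [1].

**Lemma 1.** *(i) $D_k^{\rm lat}$ is the infimum of $\Lambda(z,\mathrm{pa})$ over all forests and all $z$ of dimension at most $k$ with $\Sigma^z\succ0$.*

*(ii) $D_k^{\rm obs}$ is the minimum, over $|F|\le k$ and forests on $V\setminus F$, of*
$$\tfrac12\Big(\log\det\Sigma_F+\sum_{i\notin F}\log\operatorname{Var}(x_i\mid x_{\mathrm{pa}(i)},x_F)-\log\det\Sigma\Big).\tag{2}$$

*(iii) $D_k^{\rm lat}\le D_k^{\rm obs}$.*

*Proof.* Redundant coordinates of $z$ may be dropped. Every joint law $\tilde p(x,z)$ with marginal $p$ satisfies $D_{\rm KL}(p\|q_V)\le D_{\rm KL}(\tilde p\|q)$, with equality for $\tilde p=p(x)q(z\mid x)$. For a fixed forest, the models are the linear Gaussian products $q(z)\prod_iq(x_i\mid x_{\mathrm{pa}(i)},z)$. By the chain rule, $D_{\rm KL}(\tilde p\|q)$ is smallest when each factor agrees with $\tilde p$, and it then equals $\Lambda$. This proves (i). The same calculation with $z=x_F$ and tree nodes $V\setminus F$ proves (ii).

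For (iii), let $z$ be $x_F$ plus independent noise of covariance $\sigma^2I$, and make the nodes of $F$ isolated roots. As $\sigma\to0$, we have $v_i\sim\sigma^2$ for $i\in F$ and $\det\Sigma^z\sim\sigma^{2|F|}\det\Sigma/\det\Sigma_F$. Hence $\Lambda$ tends to (2). ∎

Some of the $v_i$ may be arbitrarily small. The next lemma shows that the determinant compensates for them.

**Lemma 2.** *Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma$. For every $B\subseteq V$,*
$$2\Lambda(z,\mathrm{pa})\ge\sum_{i\notin B}\log v_i+\sum_{j\le|B|}\log\lambda_j-\log\det\Sigma.$$

*Proof.* Write $y_B=Ax$. The data processing inequality $I(x;z)\ge I(y_B;z)$ and Hadamard's inequality for $\operatorname{Cov}(y_B\mid z)$ give
$$\log\det\Sigma-\log\det\Sigma^z\ge\log\det(A\Sigma A^T)-\sum_{i\in B}\log v_i.$$
When parents precede children, the columns of $A$ indexed by $B$ form a unit triangular matrix. Thus $\det(AA^T)\ge1$ by the Cauchy-Binet formula. Write $A=(AA^T)^{1/2}O$, where $O$ has orthonormal rows. By interlacing,
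$$\det(A\Sigma A^T)\ge\det(O\Sigma O^T)\ge\prod_{j\le|B|}\lambda_j.\qquad∎$$

**Lemma 3.** *Let $u_1,\dots,u_m$ have Gram matrix $G$ in a real Hilbert space, and let $P$ be an orthogonal projection of rank at most $r$.*

*(i) If $G\preceq MI$, then $\sum_i\|Pu_i\|^2\le Mr$.*

*(ii) If $G\succeq\lambda I$ with $\lambda\ge0$, then $\sum_i\|u_i-Pu_i\|^2\ge\lambda(m-r)$.*

*Proof.* The Gram matrix $G'$ of the $Pu_i$ has rank at most $r$ and satisfies $0\preceq G'\preceq G$, which gives (i). For (ii), $G-G'$ is positive semidefinite, and its quadratic form is at least $\lambda$ on unit vectors in $\ker G'$. ∎

## B Proof of Proposition 1

### B.1 Preliminaries

Here $c$ and $C$ denote positive constants that depend only on $H$ and may change from line to line. Integrals use the measure $d\omega/2\pi$ on $[-\pi,\pi]$, and $e_t(\omega)=e^{\mathrm it\omega}$.

The increments $\xi_t=x_t-x_{t-1}$ have spectral density $f=|1-e_1|^2S$, where $S$ is a constant multiple of $\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2H}$ [11, Ch. 2]. Thus, for real $a_0,\dots,a_n$ with sum zero,
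$$\operatorname{Var}\Big(\sum_ta_tx_t\Big)=\int\Big|\sum_ta_te_t\Big|^2S,\qquad c|\omega|^{-1-2H}\le S(\omega)\le C|\omega|^{-1-2H}.\tag{3}$$
Since $x_0=0$, we can always choose $a_0$ to make the sum zero. In particular, $\Sigma\succeq s_0I$ with $s_0=\inf S>0$.

Put $R_n=-\frac12\log\det\Sigma$. The map from $x$ to $\xi$ has determinant one. Szegő's theorem (Lemma 7(ii) below) therefore gives
$$R_n/n\to r_H:=-\tfrac12\int\log f.$$
We have $r_H>0$ by Jensen's inequality, because $\int f=1$ and $f$ is not constant.

For $0<\tau\le1$, let $\mathcal H_\tau$ be the space $L^2(S)$ on $\{\tau\le|\omega|\le\pi\}$. We regard it as a real Hilbert space by taking the real part of the inner product.

### B.2 Lemmas

**Lemma 4.** *Let $z$ have dimension at most $k$ and be jointly Gaussian with $x$, with $\Sigma^z$ possibly singular. There is an orthogonal projection $P$ on $\mathcal H_\tau$, of rank at most $k+1$, such that for all real $a_0,\dots,a_n$,*
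$$\operatorname{Var}\Big(\sum_ta_tx_t\,\Big|\,z\Big)\ge\Big\|(I-P)\sum_ta_te_t\Big\|^2.$$

*Proof.* Let $\Phi$ project a random variable orthogonally onto the span of $x$ and then send $x_t$ to $e_t-e_0$. By (3), $\Phi$ is a linear contraction into $\mathcal H_\tau$. Let $P$ project onto the span of $e_0$ and the $\Phi z_j$. The claim follows by applying $\Phi$ to the residual of the regression on $z$. ∎

In the next two lemmas, the forest and the vector $z$ of dimension at most $k$ are arbitrary. We first show that few nodes benefit from a distant parent.

**Lemma 5.** *There is an integer $L=L(H)$ such that the set*
$$U=\{i:\ |i-\mathrm{pa}(i)|\ge L,\ v_i\le1\}$$
*has at most $L(18k+1)$ elements.*

*Proof.* We choose $L$ at the end, and the constants in this proof do not depend on it. Remove from $U$ the nodes $i<L$, and keep the most populous residue class modulo $3L$. On this class draw an arc $i\to j$ when $|\mathrm{pa}(i)-j|<L$. There are no loops, and every out-degree is at most one. Every subgraph therefore has a vertex of degree at most two, so the graph is 3-colorable. Its largest color class $N$ satisfies
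$$|N|\ge\frac{|U|-L}{9L},\qquad |\mathrm{pa}(i)-j|\ge L\quad\text{for all }i,j\in N.$$

Let $\psi(u)=\max(1-u^2,0)^3$. Given real numbers $(b_i)_{i\in N}$, define on $\mathbb Z$
$$\varphi(t)=\sum_{i\in N}b_i\,\psi\Big(\frac{t-i}L\Big),\qquad\hat\varphi=\sum_t\varphi(t)e_t.$$
Then $\varphi(0)=0$, and for $i\in N$ we have $\varphi(i)=b_i$ and $\varphi(\mathrm{pa}(i))=0$. Write $\sum_ib_iy_i=\sum_ta_tx_t$ with $\sum_ta_t=0$. Whatever the $\beta_i$ are, $\sum_ta_t\varphi(t)=\sum_ib_i^2$. Parseval's identity, the Cauchy-Schwarz inequality and (3) give
$$\Big(\sum_ib_i^2\Big)^2\le\operatorname{Var}\Big(\sum_ib_iy_i\Big)\int\frac{|\hat\varphi|^2}S.\tag{4}$$

By (3) again,
$$1/S\le C|\omega|^{1+2H}\le CL^{-1-2H}\big(1+L^4|1-e_1|^4\big).$$
The bump centered at $i$ and its second difference are supported in $[i-L,i+L]$, where they are bounded by $1$ and $CL^{-2}$ respectively. These intervals are disjoint. Writing $\nabla^2$ for the second difference, we get
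$$\int\frac{|\hat\varphi|^2}S\le CL^{-1-2H}\big(\|\varphi\|_2^2+L^4\|\nabla^2\varphi\|_2^2\big)\le CL^{-2H}\sum_ib_i^2.$$
Fix $L$ so large that the last factor $CL^{-2H}$ is at most $1/2$. Then (4) gives $\operatorname{Cov}(y_N)\succeq2I$. Lemma 3(ii), for the projection onto the span of $z$, yields
$$|N|\ge\sum_{i\in N}v_i\ge2(|N|-k).$$
Thus $|N|\le2k$, and the bound on $|U|$ follows. ∎

**Lemma 6.** *There are positive constants $\tau_0,C_1,C_2$, depending only on $H$, such that for $0<\tau\le\tau_0$,*
$$\#\{i:\ 1/v_i>1+C_1\tau^\theta\}\le C_2(k+1)/\tau.$$

*Proof.* Take $\tau_0\le1/L$. Lemma 5 accounts for the nodes with $|i-\mathrm{pa}(i)|\ge L$. It remains to treat, for each fixed $h$ with $0<|h|<L$, the nodes with $\mathrm{pa}(i)=i-h$. In $\mathcal H_\tau$ put
$$\sigma_i=\tfrac12(e_i+e_{i-h}),\qquad\delta_i=e_i-e_{i-h}.$$
These two vectors are orthogonal because $\|e_i\|=\|e_{i-h}\|$. By (3),
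$$\|\sigma_i\|^2\ge\int_{\tau\le|\omega|\le2\tau}\cos^2(h\omega/2)\,S\ge c\tau^{-2H},$$
$$\|\delta_i\|^2=|h|^{2H}-\int_{|\omega|<\tau}|1-e_h|^2S\ge1-C\tau^{2-2H}.$$
By Parseval's identity, the Gram matrices of the families $(\sigma_i)$ and $(\delta_i)$ have norms at most
$$\sup_{|\omega|\ge\tau}S\le C\tau^{-1-2H}\quad\text{and}\quad\sup_{|\omega|\ge\tau}h^2\omega^2S\le C\max(1,\tau^{1-2H})\le C\tau^{\theta-1},$$
respectively. Take $P$ from Lemma 4. By Lemma 3(i), all but $C(k+1)/\tau$ of these nodes satisfy
$$\|P\sigma_i\|^2\le\tfrac14\|\sigma_i\|^2,\qquad\|P\delta_i\|^2\le\tau^\theta.$$

For such a node let $b=1-\beta_i$, so that $e_i-\beta_ie_{i-h}=b\sigma_i+(1-b/2)\delta_i$. Lemma 4 gives
$$\begin{aligned}v_i&\ge b^2\big(\|\sigma_i\|^2-2\|P\sigma_i\|^2\big)+(1-b/2)^2\big(\|\delta_i\|^2-2\|P\delta_i\|^2\big)\\&\ge\alpha b^2+\gamma(1-b/2)^2,\end{aligned}$$
where $\alpha=c\tau^{-2H}$ and $\gamma=1-C\tau^\theta$. Choose $\tau_0$ so that $\gamma\ge1/2$. Applying the Cauchy-Schwarz inequality to $1=b/2+(1-b/2)$, we obtain
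$$\frac1{v_i}\le\frac1{4\alpha}+\frac1\gamma\le1+C_1\tau^\theta.\qquad∎$$

### B.3 Proof of Proposition 1

**The lower bound on the divergence.** Let $0\le k\le n$, and sort the conditional variances as $v_{(1)}\le\dots\le v_{(n)}$. Let $B$ consist of the nodes whose rank is at most $m_0=2C_2(k+1)/\tau_0$. For $m>m_0$, apply Lemma 6 with $\tau=2C_2(k+1)/m$. At most $m/2$ nodes are exceptional, so
$$-\log v_{(m)}\le C\Big(\frac{k+1}m\Big)^\theta.$$
We sum over $m$, using $\theta<1$, and apply Lemma 2 with $\lambda_j\ge s_0$ and $|B|\le C(k+1)$. By Lemma 1(i),
$$D_k^{\rm lat}\ge R_n-C(k+1)^\theta n^{1-\theta}.\tag{5}$$
The chain $\mathrm{pa}(i)=i-1$ has $v_i\le\operatorname{Var}\xi_i=1$. Together with (5) for $k=0$, this gives
$$R_n-Cn^{1-\theta}\le D_0\le R_n.\tag{6}$$
Hence $D_0=r_Hn+o(n)$, and (5) gives the last inequality of the proposition. It remains to prove
$$D_0-D_k^{\rm obs}\ge ck^\theta n^{1-\theta}.\tag{7}$$

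**Evenly spaced feedback nodes.** Let $\ell=\lfloor n/k\rfloor\ge3$ and $F=\{\ell,2\ell,\dots,k\ell\}$, and use the chain with $F$ deleted. Hadamard's inequality for the increments of $x_F$ gives $\det\Sigma_F\le\ell^{2Hk}$. Each $v_i=\operatorname{Var}(x_i\mid x_{i-1},x_F)$ is at most one. Moreover,
$$v_i\le1-\operatorname{Cov}(\xi_i,u)^2/\operatorname{Var}u$$
for every nonzero $u$ in the span of $x_{i-1}$ and $x_F$.

Let $i=a+t$ with $a\in\{0,\ell,\dots,(k-1)\ell\}$ and $2\le t\le\ell-1$. If $H<1/2$, take $u=x_{i-1}-x_a$. By concavity,
$$2\operatorname{Cov}(\xi_i,u)=t^{2H}-(t-1)^{2H}-1\le2^{2H}-2<0.$$
If $H>1/2$, take $u=x_{a+\ell}-x_a$. Then
$$2\operatorname{Cov}(\xi_i,u)=t^{2H}-(t-1)^{2H}+(\ell-t+1)^{2H}-(\ell-t)^{2H}\ge c\ell^{2H-1}.$$
In both cases $\operatorname{Var}u\le\ell^{2H}$, so $v_i\le1-c\ell^{-\theta}$. By (2),
$$D_k^{\rm obs}\le R_n+Hk\log\ell-ck(\ell-2)\ell^{-\theta}.$$
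Combined with (6), this proves (7) for $k_0\le k\le n/\ell_0$, where $k_0$ and $\ell_0$ are large constants. By monotonicity in $k$, all remaining cases follow for large $n$ once (7) is proved for $k=1$.

**One feedback node.** For $0<s<t$, the correlation of $x_s$ and $x_t$ is $\rho(s/t)$, where
$$\rho(u)=\frac{1+u^{2H}-(1-u)^{2H}}{2u^H}>0.$$
For $0<u<1$,
$$\frac{2u^{H+1}}H\rho'(u)=u^{2H}-1+(1+u)(1-u)^{2H-1}>u^2-1+(1+u)(1-u)=0.$$
Each nonconsecutive pair is thus less correlated than every consecutive pair between its endpoints. The Chow-Liu tree is the maximum spanning tree for absolute correlations, so it is the chain.

Take $F=\{n\}$ and the chain on the other nodes. Let $\chi_i$ be the partial correlation of $x_i$ and $x_n$ given $x_{i-1}$. From (2) and $\operatorname{Var}(x_n\mid x_{n-1})\ge s_0$, we get
$$D_0-D_1^{\rm obs}\ge\tfrac12\sum_{i<n}\chi_i^2-H\log n+\tfrac12\log s_0.\tag{8}$$
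For $n/3\le i\le2n/3$ and large $n$,
$$\operatorname{Cov}(x_i,x_n\mid x_{i-1})=i^Hn^H\Big[\rho\big(\tfrac in\big)-\rho\big(\tfrac{i-1}n\big)+\big(1-\rho(1-\tfrac1i)\big)\rho\big(\tfrac{i-1}n\big)\Big].$$
The first difference in the bracket is at least $c/n$. The remaining term is at least $cn^{-2H}$, because
$$1-\rho(u)=\frac{(1-u)^{2H}-(1-u^H)^2}{2u^H}\ge\frac{(1-u)^{2H}-(1-u)^2}2.$$
Given $x_{i-1}$, the variances of $x_i$ and $x_n$ are at most $1$ and $n^{2H}$. Therefore
$$\chi_i^2\ge c(n^{2H-2}+n^{-2H})\ge cn^{-\theta}.$$
Substituting into (8) proves (7) for $k=1$ and large $n$. ∎

## C Proof of Proposition 2

**Step 1: an obstruction on four nodes.** Let $\mathcal Z$ be the closed set of symmetric $4\times4$ matrices $J$ such that $\det J_{A,A^c}=0$ for some two-element set $A$. For $G\succ0$, Jacobi's identity states that
$$\det\big((G^{-1})_{A,A^c}\big)=\pm\det(G_{A,A^c})/\det G.\tag{9}$$

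Suppose $G$ is the covariance of four nodes of a forest-structured GGM. Extend the forest to a tree, and choose a node $s$ whose deletion leaves at most two of the four in each component. The four nodes then split into pairs $A$ and $A^c$ such that every path between the pairs contains $s$. Hence $G_{A,A^c}$ has rank at most one, and $G^{-1}\in\mathcal Z$.

Let $\Gamma=\operatorname{Cov}(\xi_1,\xi_2,\xi_3)$, let $\nabla$ be the $3\times4$ difference matrix, and put $J_\infty=\nabla^T\Gamma^{-1}\nabla$. We claim that $J_\infty\notin\mathcal Z$. Let $G_T$ be the covariance of $(x_t+\sqrt T g)_{t=0}^3$, where $g$ is an independent standard normal variable. Then $\det G_T=T\det\Gamma$, and $G_T^{-1}\to J_\infty$ as $T\to\infty$. For $A=\{a,a'\}$ and $A^c=\{b,b'\}$,
$$\det\big((G_T)_{A,A^c}\big)=T\operatorname{Cov}(x_{a'}-x_a,\,x_{b'}-x_b)+O(1).$$
For the splits $01|23$, $02|13$ and $03|12$, these covariances are
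$$\tfrac12(3^{2H}+1)-2^{2H},\qquad\tfrac12(3^{2H}-1),\qquad2^{2H}-1.$$
The first is nonzero by strict convexity or concavity of $t^{2H}$, and the others are positive. The claim follows from (9).

Let $\eta>0$ be half the operator-norm distance from $J_\infty$ to $\mathcal Z$. Call a matrix $M$ *typical* if $M\succ0$ and $\|M^{-1}-J_\infty\|\le\eta$. If $M$ is typical and $G^{-1}\in\mathcal Z$, then $\|G^{-1}-M^{-1}\|\ge\eta$. Some eigenvalue of $M^{1/2}G^{-1}M^{1/2}$ thus differs from one by at least $\eta/(\|J_\infty\|+\eta)$. The Gaussian divergence is the sum of $\frac12(\lambda-1-\log\lambda)$ over these eigenvalues. Hence, for some $\kappa=\kappa(H)>0$,
$$D_{\rm KL}\big(\mathcal N(0,M)\,\|\,\mathcal N(0,G)\big)\ge\kappa.\tag{10}$$

**Step 2: most quadruples are typical.** Consider the disjoint sets $Q=\{4j+1,\dots,4j+4\}\subseteq V$. We show that for any jointly Gaussian $z$ of dimension $r$, all but $C_3(r+1)$ of the matrices $M_Q=\operatorname{Cov}(x_Q\mid z)$ are typical, where $C_3=C_3(H)$.

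Let $E_\tau$ be the Gram matrix of $(e_t)_{t\in Q}$ in $\mathcal H_\tau$. It does not depend on $Q$. Change basis to the first $e_t$ and the three consecutive differences, and let $\tau\to0$. By (3), the first vector has norm at least $c\tau^{-H}$. Its inner products with the differences are $O(\max(1,\tau^{1-2H}))=o(\tau^{-H})$. The Gram matrix of the differences tends to $\Gamma$. In this basis the inverse Gram matrix therefore tends to $\operatorname{diag}(0,\Gamma^{-1})$, which means that $E_\tau^{-1}\to J_\infty$. Fix small $\tau,\varepsilon>0$ with
$$\|(1-\varepsilon)^{-1}E_\tau^{-1}-J_\infty\|\le\eta.$$

Lemma 4 gives $M_Q\succeq E_\tau-\big(\sum_{t\in Q}\|Pe_t\|^2\big)I$. Since $\tau$ is now fixed, Lemma 3(i) gives $\sum_{t\in V}\|Pe_t\|^2\le C(r+1)$. Thus $M_Q\succeq(1-\varepsilon)E_\tau$ for all but $C_3(r+1)$ quadruples. Conditioning reduces covariance, so also $\nabla M_Q\nabla^T\preceq\Gamma$. For these quadruples,
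$$J_\infty\preceq\nabla^T(\nabla M_Q\nabla^T)^{-1}\nabla\preceq M_Q^{-1}\preceq(1-\varepsilon)^{-1}E_\tau^{-1},$$
and so $M_Q$ is typical.

**Step 3: adding up the obstructions.** Fix an integer $b\ge32C_3$. Let $q$ have any number of latent nodes and an FVS of size $k\le n/b$. Delete the FVS and root the remaining forest. Repeatedly delete a lowest node whose subtree contains at least $b$ observed nodes, and set that subtree aside. After at most $n/b$ deletions, every component has fewer than $b$ observed nodes.

Let $z$ collect the variables at all deleted nodes, including the FVS. Its dimension is at most $2n/b$. Extend $p$ to a law $\tilde p$ on all nodes using the conditional law under $q$ of the latent nodes given $x$. Then $D_{\rm KL}(p\|q_V)=D_{\rm KL}(\tilde p\|q)$.

For large $n$, Step 2 gives at least $n/8$ quadruples with typical $M_Q$ under $\tilde p$. These contain no deleted node, since $M_Q\succ0$. Each meets at most four components, and each component meets fewer than $b$ quadruples. Greedy selection gives at least $n/(32b)$ of them, no two of which meet a common component.

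Under $q$, the selected quadruples are independent given $z$. Divergence from a product law is at least the sum of the marginal divergences. With the chain rule, this gives
$$D_{\rm KL}(\tilde p\|q)\ge\sum_{Q\text{ selected}}\mathbb E_{\tilde p}\,D_{\rm KL}\big(\tilde p(x_Q\mid z)\,\|\,q(x_Q\mid z)\big)\ge\frac{\kappa n}{32b}.$$
The last step uses (10): the law $q(\cdot\mid z)$ is forest-structured, and a difference in means only increases the divergence. Taking $c=\min(1/b,\kappa/(32b))$ completes the proof. ∎

## D Proof of Proposition 3

### D.1 Lemmas

Write $\Sigma=T+T_s$, where $T$ and $T_s$ are the covariances on $V$ with spectral measures $S\,d\omega$ and $\mu_s$. Let $e_t(\omega)=e^{\mathrm it\cdot\omega}$. Let $\operatorname{tail}_k$ be the sum of all but the $k$ largest eigenvalues of $T_s$. The following facts are classical in nature [10], and we include a proof that covers every dimension.

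**Lemma 7.** *(i) For every convex $\phi$ on $(0,\infty)$, $\operatorname{tr}\phi(T)\le n\int\phi(S)$.*

*(ii) $n^{-1}\log\det\Sigma\to\int\log S$.*

*(iii) For some $k_n=o(n)$ we have $\operatorname{tail}_{k_n}=o(n)$. If $\mu_s$ is purely atomic, this holds whenever $k_n\to\infty$.*

*Proof.* (i) For an orthonormal eigenbasis $(u_j)$ of $T$, the functions $g_j=|\sum_tu_j(t)e_t|^2$ are probability densities with sum $n$. The eigenvalues are $\int g_jS$, so Jensen's inequality applies.

(ii) By (i), $\log\det\Sigma\ge\log\det T\ge n\int\log S$. For the converse, let $K_m=n^{-1}|\sum_{t\in V}e_t|^2$ be the Fejér kernel. Then $K_m*S\to S$ in $L^1$.

Also, $K_m*\mu_s\to0$ in measure. To see this, take a compact null set carrying all but $\varepsilon^2$ of $\mu_s$, and a neighborhood of it of measure at most $\varepsilon$. The integral of $K_m*\mu_s$ outside this neighborhood is at most $\varepsilon^2+o(1)$, and Markov's inequality applies.

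For each $\omega$, the frequencies $\omega+2\pi l/m$ with $l\in\{0,\dots,m-1\}^d$ give an orthonormal Fourier basis. In this basis the diagonal entries of $\Sigma$ are the values of $K_m*\mu$ at these frequencies. Hadamard's inequality, averaged over $\omega$, gives for every $\eta>0$
$$n^{-1}\log\det\Sigma\le\int\log(\eta+K_m*\mu)\longrightarrow\int\log(\eta+S).$$
The integrands are uniformly integrable because $K_m*\mu$ is nonnegative and bounded in $L^1$. Now let $\eta\to0$.

(iii) Choose $\varepsilon_m\to0$ so that $\{K_m*\mu_s>\varepsilon_m\}$ has measure at most $\varepsilon_m$. In one of the above bases, at most $\varepsilon_mn$ diagonal entries of $T_s$ exceed $\varepsilon_m$. Any $n-k$ diagonal entries sum to at least $\operatorname{tail}_k$, so $k_n=\lceil\varepsilon_mn\rceil$ works. In the atomic case, an atom of mass $w$ contributes a rank-one matrix of trace $wn$. Hence $\operatorname{tail}_k/n$ is at most the mass outside the $k$ heaviest atoms. ∎

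### D.2 Proof of Proposition 3

**Part (c).** Let $\gamma(h)=\int e_hS$. For fixed $h\ne0$, the best coefficient in the definition of $v_*$ is $\beta=\gamma(h)/\gamma(0)\in(-1,1)$, with value $\gamma(0)-\gamma(h)^2/\gamma(0)$. Since $\gamma(h)\to0$ as $|h|\to\infty$, the infimum is attained at some $(h,\beta)$. Because $\int\log|1-\beta e_h|^2=0$, Jensen's inequality gives
$$\log v_*\ge\int\log\big(|1-\beta e_h|^2S\big)=\int\log S.$$
Equality forces (1). Conversely, (1) implies $v_*\le v=\exp\int\log S$.

**Part (a).** Fix $0<\varepsilon<v_*/5$, and choose $M$ with $\int\max(S-M,0)\le\varepsilon/4$. We work in the real Hilbert space $L^2(\min(S,M))$, where the Gram matrix of the $e_i$ is at most $MI$. For $i\ne j$ and real $\beta$,
$$\|e_i-\beta e_j\|^2\ge(v_*-\varepsilon)\max(1,\beta^2).\tag{11}$$
For $|\beta|\le1$ this follows from the choice of $M$. For $|\beta|>1$, divide by $\beta$ and exchange $i$ and $j$.

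Fix a forest and a vector $z$ of dimension at most $k=k_n$. The map $x_i\mapsto e_i$ is a contraction. As in Lemma 4, there is a projection $P$ of rank at most $k$ with
$$v_i\ge\|(I-P)(e_i-\beta_ie_{\mathrm{pa}(i)})\|^2,$$
where $\beta_i=0$ at roots. Let $B_1=\{j:\|Pe_j\|^2>\varepsilon\}$. These nodes may have many children, so we let $P'$ project onto the span of the range of $P$ and all $e_j$ with $j\in B_1$. Put $B=\{i:\|P'e_i\|^2>\varepsilon\}$, which contains $B_1$. Two applications of Lemma 3(i) give
$$|B|\le\frac M\varepsilon\Big(1+\frac M\varepsilon\Big)k=o(n).$$

Let $i\notin B$. If $i$ is a root or its parent lies in $B_1$, then $v_i\ge\|(I-P')e_i\|^2\ge v_*-2\varepsilon$. Otherwise
$$\|P(e_i-\beta_ie_{\mathrm{pa}(i)})\|^2\le4\varepsilon\max(1,\beta_i^2),$$
and (11) gives $v_i\ge v_*-5\varepsilon$.

For $\eta>0$, let $\phi_\eta(\lambda)=\max(\log(\eta/\lambda),0)$. This function is convex and nonincreasing, and $\log\lambda\ge\log\eta-\phi_\eta(\lambda)$. Since $\Sigma\succeq T$, Lemmas 2 and 7(i) give
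$$2\Lambda\ge(n-|B|)\log(v_*-5\varepsilon)+|B|\log\eta-n\int\phi_\eta(S)-\log\det\Sigma.$$
The bound on $|B|$ is uniform in $z$ and the forest. By Lemmas 1(i) and 7(ii),
$$\liminf\frac{2D^{\rm lat}_{k_n}}n\ge\log(v_*-5\varepsilon)-\int\phi_\eta(S)-\int\log S.$$
Since $\log S$ is integrable, $\int\phi_\eta(S)\to0$ as $\eta\to0$. Letting $\varepsilon\to0$ as well proves (a).

**Part (b).** Take any $k_n=o(n)$ with $\operatorname{tail}_{k_n}=o(n)$. By Lemma 7(iii) this covers the first two claims, and $k_n=0$ qualifies when $\mu_s=0$. Write $x$ as a sum of independent vectors with covariances $T$ and $T_s$, and let $z$ be the top $k_n$ principal components of the second. Then $\Sigma^z=T+R$, where $R\succeq0$ and $\operatorname{tr}R=o(n)$.

Let $(h,\beta)$ attain $v_*$, and put $\mathrm{pa}(i)=i-h$ whenever $i-h\in V$. There are $o(n)$ roots, each of bounded variance. Every other node has
$$v_i\le\operatorname{Var}(x_i-\beta x_{i-h}\mid z)\le v_*+2R_{ii}+2R_{i-h,i-h}.$$
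By concavity, $\sum_i\log v_i\le n\log v_*+o(n)$. Also, $\log\det\Sigma^z\ge\log\det T\ge n\int\log S$. Thus $\Lambda\le nr(S)+o(n)$, which together with (a) proves (b). ∎
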